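# SUPER-QUASI-POLYNOMIAL LOWER BOUNDS FOR BICRITERION ASSIGNMENT WITH SIDE CONSTRAINTS FROM ONE FIXED FINITE MATROID

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study assignment problems in which components come in batches of fixed size, and the components used from each batch must be independent in a fixed matroid $M_0$. For one finite $M_0$ and a constant $c>0$, we construct bicriterion instances with at most $n$ components and at least $2^{(\log n)^{c\log\log n}}$ efficient extreme points. The instances are explicit linear programs and involve no oracle. Under the Exponential Time Hypothesis, a bound of the same form holds for the time needed to minimise the product of the two criteria exactly. It also holds, with the same side constraints, for maximising the reliability of a parallel-series system with two subsystems. The case without side constraints is not settled.

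## 1. Introduction

Let $M_0$ be a finite matroid. Suppose $n$ components are divided into batches, each identified with the ground set of $M_0$. Every position $i$ must receive a different component $j$, the pair $(i,j)$ being taken from a given list of admissible pairs. The components used from any batch must be independent. By the matroid intersection theorem of Edmonds [7], the convex hull $K$ of these assignments is given by

$$x\ge0,\qquad \sum_jx_{ij}=1\ \text{ for each } i,\qquad \sum_i\sum_{j\in S}x_{ij}\le \operatorname{rank}(S)\ \text{ for each subset $S$ of a batch}.$$

For fixed $M_0$ there are $O(n)$ constraints besides non-negativity. Our concern is the problem

$$\text{Minimise } g(c_1x,c_2x)\quad\text{subject to } x\in K, \tag{P}$$

where $g$ is quasi-concave and increasing. Its optimum is attained at an efficient extreme point of the polygon $Z=\{(c_1x,c_2x):x\in K\}$.

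Prasad, Aneja and Nair [16] solved problems of this form by implicit enumeration of those points, and applied the method to the assignment of components in a parallel-series system; see also Aneja and Nair [1]. The number of such points depends on the constraints.

- For the bases of one matroid it is polynomial (Dey [5], Eppstein [8]).
- For flows with exponentially large capacities it can be exponential (Zadeh [18], Carstensen [4]).
- For paths its worst case is $n^{\Theta(\log n)}$ (Gusfield [10], Carstensen [4], Mulmuley and Shah [15], Gajjar and Radhakrishnan [9]).

To our knowledge, the bound $n^{\Omega(\log n)}$ inherited from paths is the best published lower bound both for assignments and for general matroid intersection. Hrubeš and Yehudayoff [11] ask for the true order in the case of assignments.

Matsui [13] showed that minimising a product of two linear functions is NP-hard on general polyhedra, and Mittal and Schulz [14] gave an approximation scheme. Lower bounds for matroid problems with a budget constraint, such as those of Doron-Arad et al. [6], hide information in a large matroid. That is not possible here, since $M_0$ is fixed.

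In Section 2, we construct instances of (P), all with the same $M_0$, for which $Z$ has more than quasi-polynomially many efficient extreme points. The construction reads the digits of the weight $\lambda$ in $c_1x+\lambda c_2x$ one after another, as those in [4, 15, 18] do in effect. There, each new digit multiplies the size or the capacities by a constant. The main new step is an amplifier (Lemma 5) which recovers this loss. Lemma 4 adapts the idea of Balcan and Harvey [3] of prescribing a submodular function near many well-separated sets. Lemmas 6 and 7 use restrictions of multilinear forms to small subspaces, a device familiar from proof checking [2].

In Section 3, we use the same instances to encode satisfiability. Under the Exponential Time Hypothesis, this excludes exact quasi-polynomial algorithms for (P) when $g$ is a product or the failure probability of a parallel-series system.

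## 2. Number of Efficient Extreme Points

We work first with networks and convert them to assignments at the end of the section. Logarithms are to base 2, and $a_+=\max(a,0)$.

### Preliminary Results

A *network* has nodes and three kinds of elements.

- An *arc* has a capacity and a cost per unit of flow.
- A *source* is a directed link whose flow is prescribed.
- A *cell* has a set $E$ of terminal nodes, a multiplier $\mu>0$, and a submodular function $\varphi$ on $E$ with $\varphi(\emptyset)=\varphi(E)=0$. It may draw from its terminals any vector $q$ with $q(E)=0$ and $q(S)\le\mu\varphi(S)$ for all $S\subseteq E$.

A flow must balance at every node. Given node potentials $p$, the *drop* of an arc is $p(\text{tail})-p(\text{head})$, and its *reduced cost* is its cost minus its drop. A flow and potentials form an *equilibrium* if arcs of positive reduced cost are empty, arcs of negative reduced cost are full, and every cell has $q(S)=\mu\varphi(S)$ on all sets $S=\{t\in E:p(t)\ge\theta\}$.

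**LEMMA 1.** *Let $x$ be an equilibrium flow with reduced costs $\bar c_a$, and let $x'$ be any flow with the same source flows. Then*
$$\operatorname{cost}(x')-\operatorname{cost}(x)\ge\sum_a|\bar c_a|\,|x'_a-x_a|.$$

*Proof.* Integrating over the level sets of $p$ gives $p\cdot q'\le p\cdot q$ at every cell. Balance at the nodes then gives $\sum_a\operatorname{drop}(a)(x'_a-x_a)\ge0$. Finally, $\bar c_a(x'_a-x_a)=|\bar c_a||x'_a-x_a|$ for every arc. ∎

Consider a finite set of *words*. Each word has two *states*, active and idle, and arc costs may depend on the word. A Boolean function $f$ of the word is given the value 0 in every idle state. We write $e$ for the function that equals 1 in all active states, and $\bar f=e-f$ for the complement of $f$. A source *for $f$* with *rating* $a$ carries the flow $af$. A *permanent* source carries its rating in every state.

A *pump for $f$ over a family $\mathcal F$* is a network with two distinguished nodes, *in* and *out*, whose non-permanent sources are for members of $\mathcal F$. It has a *range* $v$ and a *bound* $V\ge v$, both powers of two. For each state it has a flow with the following properties.

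1. The flow takes $f$ units from outside at *in* and returns them at *out*.
2. Any potentials in $[-v,v]$ prescribed at *in* and *out* extend to potentials in $[-V,V]$ which form an equilibrium with this flow.

The *load* of a pump is the total rating of its non-permanent sources. Its *weight* is the sum of all capacities, ratings and multipliers. It has *precision* $s$ if these numbers are multiples of $2^{-s}$. To *scale* a pump is to multiply all these numbers by a constant.

A pump is *neutral* if its arc costs do not depend on the word, its flow has the same cost in all active states, and its flow has cost zero in idle states. A neutral pump can be given any range by multiplying its costs. It has *order* $s$ if it has precision $s$ and both its weight and $V/v$ are at most $2^s$.

**LEMMA 2.** *Suppose a network or pump has equilibria with potentials in $[-V,V]$. The following changes preserve these equilibria on its other elements.*

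(i) *Sources for $f$ of total rating at most $a$ can be merged into one source for $f$ of rating $a$, at no cost and with potentials still in $[-V,V]$.*

(ii) *A source for $f$ of rating $a$ can be replaced by a pump for $f$ of range at least $V$, scaled by $a$.*

*Proof.* (i) Let the new source run from a new node $B$ to a new node $A$. Replace an old source of rating $a_i$ by an arc from its tail to $B$ and an arc from $A$ to its head, both of capacity $a_i$. Add an arc from $A$ to $B$ of capacity $a-\sum a_i$. All these arcs have cost zero. If $f=1$, fill them and put $p(A)=V$, $p(B)=-V$. Otherwise leave them empty and reverse the signs.

(ii) is immediate from the definition of a pump. ∎

Replacing all non-permanent sources of a neutral pump of order $s$ by neutral pumps of order $s'$ gives a neutral pump of order $s+s'+1$. The bounds on the loads multiply.

**LEMMA 3.** *Every Boolean function $F$ of $f_1,\dots,f_j$ has a pump over $\{f_i,\bar f_i\}$ with zero costs, $V=v$ and order $O(j)$. If $F$ has a formula of depth $t$ with binary gates, order $O(t+1)$ suffices.*

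*Proof.* For $\pi\in\{0,1\}^j$ put $\delta_\pi=\sum_{\pi_i=0}f_i+\sum_{\pi_i=1}\bar f_i$, and note that $e=f_1+\bar f_1$. Take as *lower limits* $0$ and all $e-\delta_\pi$ with $F(\pi)=1$. Take as *upper limits* $e$ and all $\delta_\pi$ with $F(\pi)=0$. In every state, the greatest lower limit and the least upper limit both equal $F$.

Join *in* to *out* by a series of stages, one for each limit. A stage has parallel sources whose net flow is that limit. It also has an arc of cost zero and capacity $j+1$, directed forwards for a lower limit and backwards for an upper limit. These arcs make up the difference between the limit and $F$.

If $p(\text{in})\ge p(\text{out})$, place the whole potential difference across an upper stage whose limit equals $F$. Otherwise place it across such a lower stage. The arc of that stage is empty and has non-positive drop, and all other drops are zero.

The statement about formulas follows by repeated substitution. ∎

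**LEMMA 4.** *Let $16$ divide $N$. Let $\mathcal A$ be a family of $(N/2)$-subsets of $[N]=\{1,\dots,N\}$ whose pairwise symmetric differences have size at least $N/4$, and let $f:\mathcal A\to\{0,1\}$. There is a submodular function $\varphi$ on $[N]\cup\{\text{in},\text{out}\}$, with values in $N^{-2}\mathbb Z$ and vanishing on the empty and the whole set, with the following property. For $A\in\mathcal A$, let $q$ equal $160/N$ on $A$, $-160/N$ on $[N]\setminus A$, $f(A)$ at in, and $-f(A)$ at out. Then $q(S)\le\varphi(S)$ for all $S$, with equality when $S\cap[N]=A$.*

The proof is given in the Appendix.

**LEMMA 5.** *Let $\mathcal F$ be a family of at most $2^b$ Boolean functions, closed under complement. Let $T\ge4$ be a power of two, $r=T^2$ and $s\ge br$. Suppose every Boolean function of $r$ members of $\mathcal F$ has a neutral pump over $\mathcal F$ of load at most $C$ and order $s$.*

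*Let $P$ be a pump for $f$ over $\mathcal F$, of weight $W$ and load at most $\Lambda$, where $\Lambda\ge1$ is a power of two. Then there is a pump $P'$ for $f$ over $\mathcal F$, with the same range, satisfying the following.*

(i) *Its load is at most $C(32\Lambda/T+8r)$ and its weight is at most $2W+2^{O(s)}\Lambda$. Its precision exceeds that of $P$ by $O(s)$, and its bound is $2^{O(s)}$ times that of $P$.*

(ii) *It contains equally scaled copies of the arcs and cells of $P$. In the active state of a word $w$, certain copies, called working, carry the active flow of $w$, and the others carry its idle flow. In the idle state all copies carry the idle flow. The potentials in each copy are those of $P$ plus a constant. The set of working copies is determined by the values of the members of $\mathcal F$ at $w$, and its size does not depend on $w$.*

(iii) *Outside the copies, arc costs do not depend on the word. The flow there has the same cost in all active states and cost zero in idle states.*

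*Proof.* Let $v$ and $V$ be the range and bound of $P$, and put $u=\Lambda/2^b$. For each complementary pair in $\mathcal F$, round the total rating of its sources up to a multiple of $u$. By Lemma 2(i), give both members of the pair that rating. After increasing one pair if necessary, we may regard $P$ as having $D=2^{b+2}$ non-permanent sources of rating $u$, for functions $f_1,\dots,f_D$ which come in complementary pairs $j,\bar j$. In each active state exactly half of these functions equal 1.

*The copies.* Create a node, called a junction, for each point of $[D]^r$. A *line* is a set of $D$ junctions obtained by fixing all coordinates but one; its $j$th junction has free coordinate $j$. In an active state, the *count* of a junction is the number of its coordinates $j$ with $f_j=1$. The count of a line is defined in the same way from its $r-1$ fixed coordinates.

For each line and each $t\in[T]$, take a copy of $P$. There are $H=rTD^{r-1}$ copies, and each is scaled by $a=2/H$. Put
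$$\alpha(\ell)=(T-|\ell-r/2|)_+.$$
Copy $t$ on a line of count $\ell$ is working if $t\le\alpha(\ell)$.

For every word, the count of a uniformly chosen line is binomial with parameters $r-1$ and $1/2$. Hence the number $H_0$ of working copies does not depend on the word. Since $\mathbb E(\ell-r/2)^2=r/4$, we have $\mathbb E\,\alpha(\ell)\ge T/2$, and so $H_0\ge H/2$.

Give a junction of count $k$ the potential $4V\sum_{\ell<k}\alpha(\ell)$. On a line of count $\ell$, raise the potentials of every copy by
$$Q(\ell)=4V\sum_{\ell'<\ell}\alpha(\ell')+2V\alpha(\ell).$$
The $j$th junction of this line then has potential $Q(\ell)+2V\alpha(\ell)$ if $f_j=1$, and $Q(\ell)-2V\alpha(\ell)$ otherwise.

*Feeding the copies.* In copy $t$ on a line, delete source $j$. Add an arc from the $j$th junction to its head, and an arc from its tail to the $\bar j$th junction. Both have capacity $au$ and cost $(2t-1)V$.

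If $f_j=1$, their drops lie between $(2\alpha(\ell)-1)V$ and $(2\alpha(\ell)+1)V$. They may therefore be full in working copies and empty in the others. If $f_j=0$, their drops are at most $V$ and they may be empty. Thus each copy receives exactly the source flows of its intended state.

A junction of count $k$ now sends out the net amount $au\,[k\alpha(k-1)-(r-k)\alpha(k)]$. We have
$$|k\alpha(k-1)-(r-k)\alpha(k)|\le|2k-r|\,\alpha(k)+k\le T^2/2+r\le2r.$$
Supply this amount from a new node of potential zero, using $2r$ sources of rating $au$ in each direction. Each of these sources is for a Boolean function of the $r$ functions named by the junction. Their total rating over all junctions is
$$4r\,au\,D^r=32\Lambda/T.$$

*Collecting the outputs.* Create common nodes *in* and *out*. Join the node *out* of each copy to the common *out* by $r$ arcs of capacity $2a$ and costs $Q(0)\le\dots\le Q(r-1)$. In the opposite direction place $2r$ sources of rating $a$, of which $2\ell+1$ are on when the line has count $\ell$. Do the same for the nodes *in*. These sources have total rating $8r$.

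Prescribe for the distinguished nodes of each copy the potentials of the common nodes, raised by $Q(\ell)$. Its two bundles of arcs must carry $(2\ell+1)a\pm af$ if the copy is working, and $(2\ell+1)a$ otherwise. Number the arcs of a bundle from $0$. Fill those before arc $\ell$, put the remainder on arc $\ell$, and leave the later ones empty. This is an equilibrium, since the drop is $Q(\ell)$.

Together the copies pass $H_0af$ units, where $1\le H_0a\le2$. Use this whole network as the large source in Lemma 2(i), with $A$ and $B$ at potentials $\pm v$, to obtain exactly $f$ units.

In an idle state, leave all copies idle and unraised, and give the junctions potential zero. All new sources are off and all new arcs are empty. This is again an equilibrium.

Finally, replace the new sources by the neutral pumps of the hypothesis. This gives the stated load. The copies have total scale 2, the potentials before the replacement are $O(rTV)$, and $\log H=O(s)$. This proves (i), and (ii) holds by construction.

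For (iii), the terms $\pm afQ(\ell)$ in the cost of the two bundles cancel. The remaining cost of the arcs attached to a copy depends only on $(\ell,t)$, and the number of copies with given $(\ell,t)$ does not depend on the word. ∎

We shall use Lemma 5 in the following form. For a power of two $\Gamma$,
$$T\ge64C\Gamma\ \text{ and }\ \Lambda\ge16C\Gamma r\quad\Longrightarrow\quad \text{the load of $P'$ is at most }\Lambda/\Gamma. \tag{1}$$

Let $X$ be a square matrix over $\mathbb F_2$ which depends on the word. Its *literals* are the functions $y^{\mathsf T}Xz$, for fixed vectors $y,z$, and their complements.

**LEMMA 6.** *There are a power of two $C_1$ and a finite list of cell functions with the following property. For every $k$, each Boolean function of a $k\times k$ matrix $X$ has a neutral pump over the literals of $X$, with load at most $C_1$ and order $O(k^3)$, whose cells are from the list.*

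*Proof.* First let $k=r_0=2^{30}$. List the $2\cdot4^{r_0}$ literals, with repetitions, and create two terminals $f^+,f^-$ for each literal $f$. There are $N=4^{r_0+1}$ terminals. Place a source for $f$ of rating $320/N$ from $f^-$ to $f^+$, and a permanent source of rating $160/N$ in the opposite direction. In each state, idle or active, a set $A$ of $N/2$ terminals receives $160/N$ each, and the others receive $-160/N$.

Two different matrices give different values of $y^{\mathsf T}Xz$ for at least a quarter of the pairs $(y,z)$. An idle and an active state differ on half of the literals. Hence the sets $A$ satisfy the hypothesis of Lemma 4. Attach the cell of that lemma, with the required function as its output and with output 0 on the idle set. Give the terminals potential $v$ on $A$ and $-v$ off $A$. This is a pump with zero costs and load 160.

Our list consists of these cells, one for each Boolean function of an $r_0\times r_0$ matrix.

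Now let $k$ be arbitrary. Any $r_0$ functions $y_t^{\mathsf T}Xz_t$ are the diagonal entries of the $r_0\times r_0$ matrix $(y_t^{\mathsf T}Xz_{t'})$, and every literal of that matrix is a literal of $X$. So Lemma 5 applies to the literals of $X$ with $C=256$, $T=2^{15}$ and $s=O(k)$, and (1) holds with $\Gamma=2$.

Start with the pump of order $O(k^2)$ given by Lemma 3. After $O(k^2)$ applications of Lemma 5, its load is at most $C_1=2^{43}$ and its order is $O(k^3)$. It remains neutral by parts (ii) and (iii) of that lemma. ∎

**LEMMA 7.** *Let $m\ge2$, and let $\tau$ be an $m$-linear form over $\mathbb F_2$ which depends on the word. Let $\mathcal F$ consist of the values $\tau(x_1,\dots,x_m)$ and their complements. Every Boolean function of $r$ members of $\mathcal F$ has a neutral pump over $\mathcal F$, with load at most $C_1^m$ and order $O(mr^3)$, whose cells are from the list of Lemma 6.*

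*Proof.* Let the given values be $\tau(x^t_1,\dots,x^t_m)$ for $t\in[r]$. For $1\le j<m$, let $\mathcal F_j$ consist of the functions
$$\sum_ta_t\,\tau(x_1^t,\dots,x_j^t,y_{j+1},\dots,y_m)$$
and their complements, where $a\in\mathbb F_2^r$ and the $y_i$ are arbitrary. By linearity in the first argument, $\mathcal F_1\subseteq\mathcal F$.

For fixed $y_{j+2},\dots,y_m$, consider the $r\times r$ matrix
$$X_{tt'}=\tau(x_1^t,\dots,x_j^t,x_{j+1}^{t'},y_{j+2},\dots,y_m).$$
Its literals belong to $\mathcal F_j$. If $j<m-1$, each member of $\mathcal F_{j+1}$ is a function of the diagonal of such a matrix. If $j=m-1$, the diagonal consists of the $r$ given values. Apply Lemma 6 and substitute, for $j=m-1,\dots,1$. ∎

Now take a large integer $m$, and put $d=2^m$ and $h=d^m=2^{m^2}$. The words are the vectors $w\in\{0,1\}^h$. We identify their $h$ digits with the coefficients of an $m$-linear form on $\mathbb F_2^d$.

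Positive numbers $R$, $\omega_l$ and $\beta_l$ will be fixed after the construction. Put
$$\sigma(w)=\sum_lw_l\omega_l,\qquad\lambda_w=1-\sigma(w),\qquad v_l=\omega_l^2/(32R).$$
A *selector of digit $l$* is an arc of cost $\beta_l(\lambda-1+\omega_l/2)$. In both states of $w$ we take $\lambda=\lambda_w$. No other cost depends on $\lambda$.

A *toll $\theta$ waived by $f$*, placed after a selector of capacity $a$, consists of three parallel elements: a forward arc of cost $\theta$, a backward arc of cost zero, and a forward source for $f$. The capacities and the rating all equal $a$.

- If $f=1$, the backward arc returns the excess. The drop is zero and passage is free.
- If $f=0$, the flow uses the forward arc and the drop is $\theta$.
- If $f=0$ and the selector is empty, any drop in $[0,\theta]$ is allowed.

The next construction treats the dyadic intervals $(i,k]$ of $(0,h]$ in order of increasing length. For each $l\in(i,k]$ it produces a pump $P(i,k,l)$ for $w_l$ over $\{e\}$, with range $v_l$, on the words whose first $i$ digits are zero. Its last step uses a Boolean function $F$ of $w$, given by a formula of depth $O(\log h)$.

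### Construction 1

*Step 0:* If $k=i+1=l$, join *in* to *out* by a selector of digit $l$ and capacity 1, followed by a toll $2R^2\beta_l\omega_l$ waived by $e$.

*Step 1:* Otherwise let $j=(i+k)/2$. If $l\le j$, set $P(i,k,l)=P(i,j,l)$. If $l>j$, take $P(j,k,l)$ and carry out Steps 2 to 4.

*Step 2:* After every selector, of digit $l'$ say, insert for each $t\in(i,j]$ a toll $\beta_{l'}\omega_t$ waived by $\bar w_t$.

*Step 3:* Let $\tau$ be the form with coefficients $w_1,\dots,w_j,0,\dots,0$, and let $\mathcal F$ be as in Lemma 7. This family contains $e$ and the $\bar w_t$. Apply Lemma 5 with $C=C_1^m$, $\Gamma=2^m$ and $T=64C\Gamma$ until the load is at most $16C\Gamma T^2$.

*Step 4:* Each member of $\mathcal F$ is a parity of digits in $(i,j]$ or the complement of one. Replace each non-permanent source by a pump of order $O(\log h)$ from Lemma 3. Write each source for $\bar w_t$ as a source for $e$ and a reversed source for $w_t$. For each $t\in(i,j]$, merge the sources for $w_t$ into one, rounding its rating up to a positive integer, and replace it by $P(i,j,t)$. The result is $P(i,k,l)$.

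*Step 5:* When all intervals have been treated, form a cycle from an arc of capacity 1 and cost $v_h$ and a unit source for $F$. Expand this source as in Step 4, using $P(0,h,t)$ for every $t\in[h]$. Make all sources for $e$ permanent. Call the resulting network $\mathcal N$.

### Validity of Construction

The numbers $R,\omega_l,\beta_l$ affect only costs and potentials. We can therefore estimate the size before choosing them.

**LEMMA 8.** *There is a power of two $R$, with $256\le R\le2^{2^{O(m)}}$, such that $\mathcal N$ has weight at most $R$ and precision $\log R$, and each execution of Step 3 multiplies the bound by at most $R$.*

*Proof.* In Step 3 the parameters $b$, $r$ and $s$ of Lemma 5 are all $2^{O(m)}$. Let $W_t$ be the greatest weight of a pump for an interval of length $2^t$.

After Step 2, both weight and load are at most $4hW_t$. By (1), Step 3 uses Lemma 5 at most $\log(8hW_t)/m$ times. Each use doubles the weight and adds at most $2^{2^{O(m)}}hW_t$. The final load is $2^{O(m)}$, so Step 4 adds weight $h^{O(1)}W_t$. Thus
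$$\log W_{t+1}\le(1+1/m)\log W_t+2^{O(m)}.$$
There are $m^2$ levels, so $\log W_t=2^{O(m)}$ throughout.

Consequently each execution of Step 3 uses Lemma 5 only $2^{O(m)}$ times. It adds $2^{O(m)}$ to the precision and to the logarithm of the bound. The pumps $P(i,j,t)$ are substituted with integer scales, so their precision is unchanged. Step 5 multiplies the weight by $h^{O(1)}$ and adds $O(\log h)$ to the precision. ∎

Call a selector *live* for $w$ if every copy containing it, formed in any execution of Step 3, is working. The selectors copied in Step 3 have digits greater than $j$, while the working copies are determined by $w_1,\dots,w_j$. Hence the set of live selectors of digit $l$ depends only on $w_1,\dots,w_{l-1}$. By Lemma 5(ii), its total capacity $L_l$ in $\mathcal N$ is the same for all words. Also $1/R\le L_l\le R$.

Let $\nu_l$ be the number obtained by writing $l-1$ in base 2 and reading the result in base 3. Put
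$$\omega_l=R^{-6(1+\nu_l)},\qquad\beta_l=\omega_l/L_l.$$
Suppose $(i,k]$ is a dyadic interval of length $2^{t+1}$ with midpoint $j$. Then $\nu_j=\nu_{i+1}+(3^t-1)/2$ and $\nu_{j+1}=\nu_{i+1}+3^t$. Since $\nu_l$ is strictly increasing, we obtain
$$\omega_{l+1}\le R^{-6}\omega_l,\qquad\omega_{i+1}\omega_{j+1}=R^{-6}\omega_j^2. \tag{2}$$

**LEMMA 9.** *For every word $w$, the network $\mathcal N$ has an equilibrium flow $x^w$ at $\lambda=\lambda_w$ with the following properties.*

(i) *The live selectors of digit $l$ are full if $w_l=1$ and empty otherwise. Their reduced costs have absolute value at least $\beta_l\omega_l/3$.*

(ii) *The other selectors of digit $l$ are empty and have reduced cost at least $(R^2+1)\beta_l\omega_l$.*

(iii) *The cost of $x^w$ is $K_0+v_hF(w)-\sigma(w)^2/2$, where $K_0$ does not depend on $w$.*

*Proof.* Put $\gamma_l(w)=\omega_l/2-\sum_{t\ge l}w_t\omega_t$. We prove the following statements about $P(i,k,l)$ by induction on $k-i$.

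(a) It is a pump as claimed, with bound $4R^3\omega_{i+1}^2$.

(b) In active states it satisfies (i) and (ii). In idle states all its selectors satisfy (ii).

(c) Its idle cost is zero. Its active cost is a constant plus $\beta_tw_t\gamma_t(w)$ for each unit of live capacity of each digit $t$.

In Step 0 the digits before $l$ vanish, so the selector costs $\beta_l\gamma_l(w)$. By (2), $\gamma_l(w)$ is within $2R^{-6}\omega_l$ of $\omega_l/2$ if $w_l=0$, and of $-\omega_l/2$ if $w_l=1$. The potentials of *in* and *out* differ by at most $2v_l\le\beta_l\omega_l/16$.

In the active state the toll has drop zero, and (i) follows. In the idle state give the toll its full drop. The reduced cost of the selector is then at least $(2R^2-1)\beta_l\omega_l$. Since $\beta_l\le R\omega_l$, statements (a) to (c) hold.

For Step 2, let $w'$ be $w$ with its first $j$ digits set to zero, and use the equilibrium of $P(j,k,l)$ for $w'$. Passing from $\lambda_{w'}$ to $\lambda_w$ lowers the cost of a selector of digit $l'$ by $\beta_{l'}\sum_{i<t\le j}w_t\omega_t$. In both states, give its new toll for digit $t$ the drop $\beta_{l'}w_t\omega_t$. The drop of the selector then falls by the same amount as its cost, so its reduced cost is unchanged. The tolls charge exactly what the selector saves, so the total cost is unchanged too. Also $\gamma_{l'}(w)=\gamma_{l'}(w')$.

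After Step 2 the potentials are bounded by
$$4R^3\omega_{j+1}^2+2R\,\omega_{j+1}\omega_{i+1}\le8R^3\omega_{j+1}\omega_{i+1}=8R^{-3}\omega_j^2.$$
After Step 3 they are bounded by $8R^{-2}\omega_j^2\le v_j$. Lemma 3 and merging do not increase this bound. Each $P(i,j,t)$ has range $v_t\ge v_j$, so the substitutions in Step 4 are permitted by Lemma 2(ii). This proves (a). Statements (b) and (c) are preserved by Lemma 2 and by parts (ii) and (iii) of Lemma 5.

The initial cycle in Step 5 has an equilibrium with potentials $v_h$ and $0$, so the substitutions there are also permitted. Finally,
$$\sum_lL_l\beta_lw_l\gamma_l(w)=\sum_lw_l\omega_l\gamma_l(w)=-\sigma(w)^2/2,$$
which gives (iii). ∎

Write the cost of a flow $x$ of $\mathcal N$ as $Y(x)+(\lambda-1)S(x)$. Here $S(x)$ is the sum of $\beta_lx_a$ over all digits $l$ and all selectors $a$ of digit $l$. In particular, $S(x^w)=\sigma(w)$. All coefficients are rational, with $h^{O(1)}$ bits over a common denominator.

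### Discrete Case

We use the following standard fact (Schrijver [17, Section 44.6b]). Let $\psi$ be an integer-valued, non-decreasing submodular function with $\psi(\emptyset)=0$. Replace each element $t$ by at least $\psi(\{t\})$ copies. The sets which contain at most $\psi(S)$ copies of elements of $S$, for every $S$, are the independent sets of a matroid.

**LEMMA 10.** *There is a finite matroid $M_0$, independent of $m$ and $F$, with the following property. The network $\mathcal N$ gives an instance with $2^{2^{O(m)}}$ components in which every assignment represents a flow, and every $x^w$ is represented. The positions fall into two classes. Any linear function of the arc flows can be expressed, up to an additive constant, by costs on either one of these classes.*

*Proof.* Scale $\mathcal N$ by $RN^2$, where $N$ is the constant in the proof of Lemma 6. Split the arcs into parallel unit arcs. Split the cells into parallel cells with multiplier 1 and integer-valued functions $N^2\varphi$. The flows $x^w$ become integral. Subdivide each unit arc at two new nodes.

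A unit arc is itself a cell with two terminals, whose function is 1 on the set consisting of its tail and 0 on all other sets. Thus only finitely many cell functions occur. Choose an integer $c_0$ bounding the absolute values of all their marginal increments.

For each such function $\varphi$, apply the fact above to $\varphi(S)+c_0|S|$, with $2c_0$ copies of each terminal. The bases of the resulting matroid are the sets with $c_0+q_t$ copies of each terminal $t$, where $q$ is an integral vector allowed by the cell. Let $M_0$ be the direct sum of these matroids.

Give every cell its own batch, in which only the appropriate summand has admissible positions. Give each node $c_0$ positions for every terminal attached to it, adjusted by adding its net inflow from permanent sources. The copies of a terminal are admissible precisely for the positions of its node.

The total number of positions is the sum of the ranks of the summands in use. Hence an assignment takes a base from each of them. Filling the positions at a node is then exactly the balance equation at that node.

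Let the first class consist of the positions at the first subdivision nodes, and the second class of all other positions. At either subdivision node of an arc, the number of used copies of the outgoing tail terminal is $c_0$ plus the flow on the arc. This proves the last assertion. ∎

**THEOREM 1.** *There are a finite matroid $M_0$ and a constant $c>0$ with the following property. For all large $n$, some instance of* (P) *with at most $n$ components, and non-negative integer costs of at most $n$ bits, has at least*
$$2^{(\log n)^{c\log\log n}}$$
*efficient extreme points in $Z$.*

*Proof.* Take $F(w)=w_1$. By Lemma 10, we can make $c_1x$ and $c_2x$ equal to $Y-S$ and $S$, up to additive constants and a common positive factor. We choose these to make the costs non-negative integers.

By Lemmas 1 and 9, every assignment minimising $c_1x+\lambda_wc_2x$ has the same selector flows as $x^w$. Suppose two words first differ in digit $l$. They have the same live selectors of that digit, and these are full for one word and empty for the other.

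Thus the faces of $Z$ which minimise $z_1+\lambda_wz_2$ are pairwise disjoint. Each contains an extreme point, which is efficient because $\lambda_w>0$. This gives $2^h$ such points.

The number of components and the lengths of the costs are at most $2^{2^{c'm}}$ for a constant $c'$. Choose the largest $m$ for which this is at most $n$. Then $h=2^{m^2}\ge2^{c(\log\log n)^2}$ for a suitable $c>0$. ∎

## 3. Minimisation of a Fixed Quasi-Concave Function

A large number of extreme points need not make a particular objective difficult, since implicit enumeration may discard most of them. We now show that the points constructed above lie almost exactly on a parabola, and that the function $F$ decides which of them are best.

### Preliminary Result

Put $G(x)=Y(x)-S(x)^2/2$.

**LEMMA 11.** *We have $G(x^w)=K_0+v_hF(w)$ for every word $w$. For every flow $x$ of $\mathcal N$ there is a word $w$ with $G(x)\ge G(x^w)$.*

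*Proof.* For any flow $x$ and word $w$,
$$G(x)=\big[Y(x)-\sigma(w)S(x)\big]+\tfrac12\sigma(w)^2-\tfrac12\big(S(x)-\sigma(w)\big)^2. \tag{3}$$
The bracket is the cost of $x$ at $\lambda_w$. The first assertion follows from Lemma 9(iii).

Given $x$, choose the digits of $w$ in order. Once $w_1,\dots,w_{l-1}$ are fixed, the live selectors of digit $l$ are known. Put $w_l=1$ if $x$ uses more than half of their total capacity, and $w_l=0$ otherwise.

Let $\Delta_l'$ and $\Delta_l''$ be the sums of $\beta_l|x_a-x_a^w|$ over the live and the other selectors of digit $l$, respectively. Put $\Delta_l=\Delta'_l+\Delta''_l$. The choice of $w_l$, Lemma 8 and (2) give
$$\Delta_l'\le\omega_l/2,\qquad\Delta_l\le R^2\omega_l,\qquad\sum_{t>l}\Delta_t\le\omega_l/12.$$
Also $\Delta_l^2/2\le\Delta_l'^2/2+\Delta_l''\Delta_l$. Therefore
$$\tfrac12\big(S(x)-\sigma(w)\big)^2\le\sum_l\Delta_l\Big(\frac{\Delta_l}2+\sum_{t>l}\Delta_t\Big)\le\sum_l\omega_l\Big(\frac{\Delta_l'}3+(R^2+1)\Delta_l''\Big).$$
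By Lemmas 1 and 9, the cost of $x$ at $\lambda_w$ exceeds that of $x^w$ by at least the right-hand side. Now (3) gives $G(x)\ge G(x^w)$. ∎

### Special Case: Reliability of a Parallel-Series System

Divide the positions into two series subsystems which operate in parallel. Let $p_{ij}$ be the rational reliability of component $j$ in position $i$, with failures independent. As in [16], let $z_1$ and $z_2$ be the sums of $-\ln p_{ij}$ over the pairs used in the two subsystems. The system fails with probability
$$g(z_1,z_2)=(1-\exp(-z_1))(1-\exp(-z_2)).$$

Denote by $(\mathrm P_R)$ the problem of minimising this probability over the assignments of Section 1. Denote by $(\mathrm P_\times)$ the problem (P) with $g=z_1z_2$ and non-negative rational costs.

The Exponential Time Hypothesis [12] states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT with $k$ variables in time $O(2^{\delta k})$.

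**THEOREM 2.** *Let $M_0$ be the matroid of Theorem 1. Then 3-SAT with $k$ variables reduces to each of $(\mathrm P_R)$ and $(\mathrm P_\times)$ in time $2^{2^{O(\sqrt{\log k})}}$. Under the Exponential Time Hypothesis, there is consequently a constant $c>0$ such that no deterministic algorithm solves either problem exactly in time $2^{(\log L)^{c\log\log L}}$, where $L$ is the input length.*

*Proof.* Choose the least $m$ with $h=2^{m^2}\ge k$. Let $F(w)=1$ when the first $k$ digits of $w$ fail to satisfy the given formula. There are $O(k^3)$ distinct clauses, so $F$ has depth $O(\log h)$.

By Lemmas 10 and 11, the minimum of $G$ over assignments is $K_0$ if the formula is satisfiable, and $K_0+v_h$ otherwise. All steps of the construction are explicit and take time $2^{2^{O(m)}}$. The number $K_0$ can be computed within this time from the flow for the zero word.

Use the two classes of Lemma 10 as the subsystems. For $(\mathrm P_R)$, choose costs so that
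$$z_1=\ln2+\eta S+2\eta^2Y,\qquad z_2=\ln2-\eta S+2\eta^2Y,$$
spreading each constant evenly over the positions of its subsystem. All these costs are positive for small $\eta>0$. Then
$$g=1-\exp(-2\eta^2Y)\cosh(\eta S)+\tfrac14\exp(-4\eta^2Y)=\tfrac14+\eta^2G+O\big(\eta^4(1+|Y|+|S|)^4\big).$$
For $(\mathrm P_\times)$, take $z_1=1+\eta S+\eta^2Y$ and $z_2=1-\eta S+\eta^2Y$. This gives
$$z_1z_2=1+2\eta^2G+\eta^4Y^2.$$

The quantities $|Y|$, $|S|$ and $1/v_h$ are at most $2^{h^{O(1)}}$. Hence some $\eta=2^{-h^{O(1)}}$ makes both error terms smaller than $\eta^2v_h/10$. Rounding the reliabilities to $h^{O(1)}$ bits adds an error no larger than this. The optimal value therefore decides satisfiability, which proves the first assertion.

Finally, $L\le2^{2^{c'm}}$ for a constant $c'$. With $c=1/(2c'^2)$, the stated running time is at most $2^{2^{m^2/2}}$. This is $2^{o(k)}$, because $k>2^{(m-1)^2}$. ∎

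## 4. Discussion

Algorithm 3 of [16] applies to (P), and each of its iterations solves one explicit linear program. By Theorem 1, its version which generates the efficient frontier needs more than quasi-polynomially many iterations on our instances. Under the Exponential Time Hypothesis, Theorem 2 shows that no better bounding rule, and no other exact method, achieves quasi-polynomial time for the reliability objective. Thus side constraints of constant size separate this problem from the bicriterion path problem, which has only $n^{O(\log n)}$ efficient extreme points.

The gain in Lemma 5 comes from cancellation. A junction exchanges flow with copies on $r$ lines, but its net requirement is only of order $1/\sqrt r$ times their capacity. This is useful only if a function of $r$ signals can be produced with load small compared with $\sqrt r$. The cells provide that for one value of $r$, and Lemmas 6 and 7 extend it to all $r$. This is why one finite matroid suffices.

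The matroid $M_0$ is enormous, and we do not claim that it is representable over any field. In particular, we have not determined the complexity of the unconstrained assignment problem of [16], or answered the question of [11]. Our results show that a quasi-polynomial bound for that problem would have to use more than the matroid intersection structure and the bounded size of local constraints.

## REFERENCES

[1] ANEJA, Y.P. AND NAIR, K.P.K. (1979), Bicriteria transportation problem, *Management Science*, **25**, 73–78.

[2] ARORA, S., LUND, C., MOTWANI, R., SUDAN, M. AND SZEGEDY, M. (1998), Proof verification and the hardness of approximation problems, *J. ACM*, **45**, 501–555.

[3] BALCAN, M.-F. AND HARVEY, N.J.A. (2018), Submodular functions: learnability, structure, and optimization, *SIAM J. Computing*, **47**, 703–754.

[4] CARSTENSEN, P.J. (1983), *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan.

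[5] DEY, T.K. (1998), Improved bounds for planar $k$-sets and related problems, *Discrete Comput. Geom.*, **19**, 373–382.

[6] DORON-ARAD, I., KULIK, A. AND SHACHNAI, H. (2024), Lower bounds for matroid optimization problems with a linear constraint, arXiv:2307.07773.

[7] EDMONDS, J. (1970), Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 69–87.

[8] EPPSTEIN, D. (1998), Geometric lower bounds for parametric matroid optimization, *Discrete Comput. Geom.*, **20**, 463–476.

[9] GAJJAR, K. AND RADHAKRISHNAN, J. (2019), Parametric shortest paths in planar graphs, arXiv:1811.05115.

[10] GUSFIELD, D. (1980), *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley.

[11] HRUBEŠ, P. AND YEHUDAYOFF, A. (2021), Shadows of Newton polytopes, *Proc. 36th Computational Complexity Conference*.

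[12] IMPAGLIAZZO, R. AND PATURI, R. (2001), On the complexity of $k$-SAT, *J. Comput. System Sci.*, **62**, 367–375.

[13] MATSUI, T. (1996), NP-hardness of linear multiplicative programming and related problems, *J. Global Optimization*, **9**, 113–119.

[14] MITTAL, S. AND SCHULZ, A.S. (2013), An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming*, **141**, 103–120.

[15] MULMULEY, K. AND SHAH, P. (2001), A lower bound for the shortest path problem, *J. Comput. System Sci.*, **63**, 253–267.

[16] PRASAD, V.R., ANEJA, Y.P. AND NAIR, K.P.K. (1990), Optimization of bicriterion quasi-concave function subject to linear constraints, *Opsearch*, **27**(2).

[17] SCHRIJVER, A. (2003), *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin.

[18] ZADEH, N. (1973), A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming*, **5**, 255–266.

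## APPENDIX

### Proof of Lemma 4

Put $\rho=N/16$. For $S\subseteq[N]$ let
$$b(S)=\sum_{A\in\mathcal A}f(A)\Big(1-\frac{|S\,\triangle\,A|}{\rho}\Big)_+^2.$$
The members of $\mathcal A$ are at distance at least $4\rho$ from one another. Hence at most one summand is non-zero anywhere on a square $S$, $S+i$, $S+j$, $S+i+j$. The distances from these four sets to a given $A$ are $t,t+1,t+1,t+2$, in some order, with the two equal distances at opposite corners. It follows that the first differences of $b$ have absolute value at most $2/\rho$, and its mixed second differences have absolute value at most $2/\rho^2$.

For $U\subseteq\{\text{in},\text{out}\}$ put $\epsilon(U)=1_{\text{in}\in U}-1_{\text{out}\in U}$, and define
$$\varphi(S\cup U)=\frac{|S|(N-|S|)}{\rho^2}+\frac{2|S|+|U|(N-2|S|)}{\rho}+\epsilon(U)\,b(S).$$
This function vanishes on the empty and the whole set, and its values are multiples of $\rho^{-2}$. Its mixed second differences are as follows.

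- For two elements of $[N]$, the difference is at most $-2/\rho^2+2/\rho^2=0$.
- For an element of $[N]$ and one of *in*, *out*, it is at most $-2/\rho+2/\rho=0$.
- For the pair *in*, *out*, it is zero.

Thus $\varphi$ is submodular.

Fix $A\in\mathcal A$. Put $t=|S\,\triangle\,A|$ and $k=|S|-N/2$, so that $|k|\le\min(t,N/2)$. Since $160/N=N/(2\rho^2)+2/\rho$, we have
$$q(S\cup U)=\Big(\frac N{2\rho^2}+\frac2\rho\Big)\Big(\frac N2-t\Big)+\epsilon(U)f(A).$$
Subtracting,
$$\varphi(S\cup U)-q(S\cup U)=\frac{Nt/2-k^2}{\rho^2}+\frac{2\big(t+k(1-|U|)\big)}{\rho}+\epsilon(U)\big(b(S)-f(A)\big).$$

The first term is non-negative. If $|U|\ne1$, the second term is non-negative and the third is zero. If $|U|=1$, the second term is $2t/\rho$. This is at least $|b(S)-b(A)|$, and $b(A)=f(A)$. Hence $q\le\varphi$ on every set. All three terms vanish when $S=A$, which gives the required equality. ∎
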